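# Sharp retrieval boundary of associative memory with long Hebbian length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that learns a sequence through a window of length $d$ couples each memory to $2d$ others, with relative strength $\gamma$. Even at zero load, error-free recall of a single item ends at $\kappa=2d|\gamma|=1$. Here we determine where recall ends when a small fraction of errors is tolerated. We take the thermodynamic limit first and then let $d,\kappa\to\infty$, with the load $\alpha$, the temperature and $2d\gamma^2$ at most of order $1/\ln\kappa$. Without replicas, we obtain the free-energy profile near a stored pattern and a necessary and sufficient condition for it to have a barrier. At zero temperature the boundary is $\alpha+2\Gamma_2d\gamma^2\simeq1/(2\ln\kappa)$, with $\Gamma_2=1$ for a Hebbian window and $\Gamma_2\approx0.31$ for an anti-Hebbian one. At zero load, retrieval therefore survives up to $|\gamma|$ of order $(d\ln d)^{-1/2}$. For anti-Hebbian windows at positive load, we also find a region where sequential updating keeps the memory while parallel updating loses it in two steps.

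---

*Introduction.* Items that are learned in a fixed order evoke correlated activity in the temporal cortex [1]. Griniasty, Tsodyks and Amit explained this by adding couplings between consecutive patterns to the Hopfield network [2,3]. Their model was later studied at extensive load [4] and with anti-Hebbian terms [5]. Jiang, Zhou, Hou, Wong and Huang extended the couplings to a window of arbitrary length $d$ [6], and the spectrum of the resulting matrix was computed in Ref. [7]. The replica-symmetric phase diagram of Ref. [6] covers $d=1$ and $d=2$. At zero load its retrieval phase ends at $|\gamma|=1/2$ and $1/4$ respectively, for both signs of $\gamma$. These values suggest that a long window allows the recall of single items only if $|\gamma|<1/(2d)$.

That bound marks the first wrong neuron. In the Hopfield model, however, recall persists well beyond the first errors [8]. Energy barriers and error correction at small positive load were proved in Refs. [9,10], and lower bounds on the error in Ref. [11]. Random duality now gives precise capacity estimates, also for correlated examples of archetypes [12]. These works do not treat a learning window, and we know of no proof that locates the retrieval boundary of the model of Ref. [6] at positive load.

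Here we ask how strong a long window can be before a single memory ceases to be metastable. We prove matching upper and lower bounds as $d\to\infty$. The threshold is much larger than $1/(2d)$, and it depends on the sign of $\gamma$ at leading order.

*Model.* There are $N$ neurons $s_i=\pm1$ and $P$ patterns, indexed cyclically, whose entries $\xi_i^\mu$ are independent uniform signs. We normalize the concurrent Hebbian strength of Ref. [6] to one, so that
$$
J_{ij}=\frac1N\,\xi_i^{\top}X\xi_j\quad(i\ne j),\qquad X=1+\gamma W,\qquad \mathcal H(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j .\tag{1}
$$
Here $J_{ii}=0$, and $W_{\mu\mu'}$ equals one if the cyclic distance of $\mu$ and $\mu'$ lies in $\{1,\dots,d\}$ and zero otherwise. The local field is $h_i=\sum_jJ_{ij}s_j$. A *fixed point* is a state with $s_ih_i\ge0$ for all $i$.

The stimulus is the pattern $\xi^0$. We label a state by the set $A$ of neurons on which it differs from $\xi^0$, and write $E(A)$ for its energy relative to $\xi^0$. The free energy at Hamming distance $n$ and temperature $T$ is
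$$
\mathcal F(n)=-T\ln\sum_{|A|=n}e^{-E(A)/T},
$$
with $\mathcal F(n)=\min_{|A|=n}E(A)$ at $T=0$.

The window has total weight $\kappa=2d|\gamma|$, and it adds noise of variance $\sigma^2=2d\gamma^2$ to the fields. Put $L=\ln\kappa$. We let $\gamma$, $\alpha\ge0$ and $T\ge0$ depend on $d$, with the sign of $\gamma$ fixed. **All theorems assume** that, as $d\to\infty$,
$$
\kappa\to\infty,\qquad 2L\alpha\to a,\qquad 2L\sigma^2\to b,\qquad LT/2\to\theta,\tag{2}
$$
where $a,b\in[0,\infty)$ and $\theta\in[0,1)$.

For each $d$ we first let $N,P\to\infty$ with $P/N\to\alpha$. Statements about the network are asserted for all sufficiently large $d$, with probability tending to one as $N\to\infty$. In this sense $o(1)$ denotes a quantity bounded by a deterministic sequence $\varepsilon_d\to0$. Distances will be measured in units of
$$
m_*=\frac{N}{2\kappa L}.
$$
A state at distance $O(m_*)$ has overlap $1-o(1)$ with the stimulus. We count this as retrieval, although its overlaps with neighbouring patterns need not vanish exactly.

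*A statistical mechanics analysis.* Let $k\in\mathbb R$ have density $\sin^2k/(\pi k^2)$, and let $\nu$ be the law of $\Lambda=\operatorname{sgn}(\gamma)\sin k/k$. The largest value of $\Lambda$ is $\lambda=1$ for $\gamma>0$ and $\lambda\approx0.217$ for $\gamma<0$. For $j=1,2$ define
$$
F_j(\rho)=\int\frac{d\nu(\Lambda)}{(1-\rho\Lambda)^j},\qquad \Gamma_j=\inf_{0\le\rho<1/\lambda}F_j(\rho).\tag{3}
$$
The functions $F_j$ are convex, with $F_j(0)=1$ and $F_j'(0)=\tfrac34j\operatorname{sgn}\gamma$. Hence $\Gamma_1=\Gamma_2=1$ for $\gamma>0$, while both constants are smaller than one for $\gamma<0$. In the latter case quadrature gives $\Gamma_1\approx0.42$ and $\Gamma_2\approx0.31$. The proofs do not use these numerical values.

Define a function $V$ on $[0,\infty)$ by $V(0)=0$ and, for $b>0$,
$$
V'(z)=S(\rho):=\sqrt{a+bF_2(\rho)}\quad\text{at}\quad z=\tfrac12\rho S(\rho),\qquad 0\le\rho<1/\lambda .\tag{4}
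$$
For $b=0$, set $V'(z)=\max(\sqrt a,2\lambda z)$.

**Theorem 1.** *For every fixed $t_0$, uniformly in $n=tm_*\le t_0m_*$,*
$$
\frac{\mathcal F(n)}{2m_*}=f(t)+o(1),\qquad f(t)=\min_{0\le u\le1}\left[t-\theta t(1-u^2)-V(ut)\right].\tag{5}
$$
*The profile has a barrier, meaning that $f(t_1)<f(t_2)$ for some $t_1<t_2$, if and only if*
$$
a+\Gamma_2b<c_\theta^2,\qquad c_\theta^2=\begin{cases}1,&\theta\le1/2,\\ 4\theta(1-\theta),&1/2\le\theta<1.\end{cases}\tag{6}
$$

For fixed large $d$, the barrier is proportional to $N$. All proofs are given in the Supplemental Material. They bound all error sets $A$ at once, as in Refs. [9,10], and then construct enough sets that attain the bounds. What remains is the classical problem of maximizing a quadratic function on a ball [13]. The change of form at $\theta=1/2$ is analogous to freezing in the random energy model [14].

*Results.* We first consider zero temperature, where the boundary also has a meaning at the level of single neurons.

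**Theorem 2.** *Let $T=0$.*

1. *If $a+\Gamma_2b<1$, there is a fixed point within distance $O(m_*)$ of the stimulus.*
2. *If $a+\Gamma_2b>1$, then for every fixed $t_0$ there is no fixed point within distance $t_0m_*$. Moreover, there is $\delta_0>0$, independent of $d$, such that $\mathcal F(n+1)<\mathcal F(n)$ for every $0\le n\le\delta_0N$.*

At $\alpha=T=0$ the boundary is therefore
$$
|\gamma_c|\simeq\frac1{\sqrt{2\Gamma_2\,d\ln d}} .\tag{7}
$$
This exceeds $1/(2d)$ by a factor of order $\sqrt{d/\ln d}$. An anti-Hebbian window can be $\Gamma_2^{-1/2}\approx1.8$ times as strong as a Hebbian one. For $|\gamma|=d^{-x}$ with $1/2<x<1$, the zero-temperature capacity is
$$
\alpha_c\simeq\frac1{2(1-x)\ln d}.\tag{8}
$$
It decays only logarithmically, although the total weight of the window grows as a power of $d$.

The asymmetry has a simple interpretation. Wrong neurons create small overlaps with the patterns in the window, and these overlaps feed back into the fields. In Eq. (4), $\rho$ is the gain of this loop and $F_2(\rho)$ multiplies the window noise. Hebbian feedback amplifies the noise. Anti-Hebbian feedback of moderate gain cancels part of it, so the first errors prevent further ones.

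Next we ask whether the dynamics can use this cancellation. By *sequential dynamics* we mean any sequence of single flips that never raises the energy. *Parallel dynamics* is $s\mapsto\operatorname{sgn}(Js)$, with ties broken arbitrarily.

**Theorem 3.** *Start the network at the stimulus.*

1. *If $a+\Gamma_1b<1$, every sequential dynamics stays within distance $O(m_*)$ forever.*
2. *If $a+b<1$, the parallel dynamics stays within distance $m_*$ forever.*
3. *If $a+b>1$, $b>0$, and $\alpha>0$ for each $d$, then after two parallel steps the overlap with the stimulus is $o(1)$.*

For Hebbian windows the three lines in Theorems 2 and 3 coincide. For anti-Hebbian windows the region $a+\Gamma_1b<1<a+b$ is nonempty, and at positive load the two update rules have opposite outcomes there. A sensitivity to the update rule was seen in the simulations of Ref. [5], for $d=1$ with a negative concurrent term.

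Finally, recall beyond $1/(2d)$ already occurs at $d=3$. Consider the zero-load mean-field map $M^\mu\mapsto\langle\xi^\mu\operatorname{sgn}(\xi^\top XM)\rangle$ with $P\ge13$. For $1/6<\gamma<3/16$, it takes the stimulus in one step to a fixed point with $M^0=31/32$ (Sec. F).

*Conclusion.* For long windows in the regime (2), Eq. (6) gives the exact boundary of the retrieval phase in load, window strength and temperature. The total weight of the window enters only through its logarithm. Its variance acts as an additional load, and anti-Hebbian learning removes about two thirds of that load.

The results are asymptotic in $d$, and convergence may be slow. They do not describe the correlated attractors far from the stimulus. For $\gamma<0$ and $a+\Gamma_2b<1<a+\Gamma_1b$, a retrieval state exists, but we have not determined whether sequential dynamics reaches it.

---

## Supplemental Material

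### A. Notation and tools

Reverse the sign of every neuron with $\xi_i^0=-1$. Then $\xi_i=e_0+x_i$, where $x_i^0=0$ and the other entries are independent signs. Put
$$
y_A=\sum_{i\in A}x_i,\qquad Y=\sum_{i=1}^Nx_i,\qquad K=\gamma W/\kappa,\qquad w=\sqrt{2d}\,Ke_0 .
$$
Then $|w|=1$, $\|K\|\le1$, $X=1+\kappa K$, and
$$
NJ_{ij}=1+\sigma w\cdot(x_i+x_j)+x_i^\top Xx_j\qquad(i\ne j).\tag{S1}
$$
Write $J(A,C)=\sum_{i\in A,j\in C}J_{ij}$, and let $h_j(A)$ be the field in state $A$. We have
$$
E(A)=2J(A,\mathrm{all})-2J(A,A),\qquad \sum_{j\in C}h_j(A)=J(C,\mathrm{all})-2J(C,A).\tag{S2}
$$
Adding a neuron $j\notin A$ to $A$ changes the energy by $2h_j(A)$.

**Scales.** We study sets of size $O(m)$, where $m=\delta N$ and $\delta$ depends only on $d$. Put $t_A=|A|/m$, $\ell=\ln(1/\delta)$ and $g=2\kappa\ell\delta$. Two cases are needed.

- In the *near zone*, $m=m_*$. Then $g=\ell/L\to1$, and we set $\chi=1$.
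- In a *far zone*, $\delta\to0$ and $m/m_*\to\infty$. We set $\chi=0$. Here $g=(m/m_*)\ell/L\to\infty$, because $\ell<L/2$ forces $m/m_*\ge\sqrt\kappa$.

In both cases $\ell\to\infty$, $\ell\le2L$ and $g\ge1$. By (2), $\sigma$ and $\sqrt{P/N}$ are $O(\ell^{-1/2})$.

**The spectrum of the window.** The eigenvalues of $K$ are
$$
\Lambda_d(k)=\frac{\operatorname{sgn}\gamma}{d}\sum_{j=1}^d\cos(jk/d),\qquad k\in\frac{2\pi d}{P}\mathbb Z\cap(-\pi d,\pi d].
$$
They satisfy $|\Lambda_d(k)|\le\min(1,\pi/|k|)$ and converge locally uniformly to $\operatorname{sgn}(\gamma)\sin k/k$. The top eigenvalue therefore tends to $\lambda$. As $P\to\infty$, the spectral measure of $K$ at $w$ becomes the image of $\pi^{-1}\Lambda_d(k)^2dk$ under $\Lambda_d$. By dominated convergence, this measure tends weakly to $\nu$.

Let $\Pi$ project onto the eigenspaces of $K$ with eigenvalues of modulus greater than $\kappa^{-1/4}$. Since $\nu$ has no atoms, $|(1-\Pi)w|=o(1)$. Since $\operatorname{tr}K^2=P\sigma^2/\kappa^2$, the rank $r$ of $\Pi$ satisfies
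$$
r\le P\kappa^{-3/2}=o(m).
$$
The matrix $\Pi$ is circulant, so $\Pi_{\mu\mu}=r/P$ and $\|\Pi v\|_\infty\le\kappa^{-3/4}|v|$ for all $v$.

Put $\mathcal K=K\Pi$ and $D=X(1-\Pi)$. Then
$$
X=D+\Pi+\kappa\mathcal K,\qquad \|D\|\le2\kappa^{3/4},\qquad \|D\|_F^2\le2P,\qquad \operatorname{tr}|D|\le\operatorname{tr}|X|\le2P .
$$

**Quoted inequalities.** Below, $\epsilon$ is a vector of independent uniform signs.

- (T1) [15, Theorem 1]. If $\mathbb Ee^{v\cdot y}\le e^{n|v|^2/2}$ for all $v$, then for every fixed matrix $B$ and $x>0$,
$$\Pr\left(|By|>\sqrt n\,\|B\|_F+\sqrt{2nx}\,\|B\|\right)\le e^{-x}.$$
- (T2) Kolmogorov's lower bound [16, Lemma 8.1]. If $x\to\infty$ and $x\|v\|_\infty/|v|\to0$, then $\Pr(v\cdot\epsilon>x|v|)\ge e^{-(1+o(1))x^2/2}$.
- (T3) Erdős's bound [17]. If $k$ entries of $v$ have modulus at least $\eta$, then $v\cdot\epsilon$ lies in any given open interval of length $2\eta$ with probability at most $k^{-1/2}$.

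### B. Reduction of the landscape

Let $I$ consist of the first $\lceil N/\ell\rceil$ neurons. Define
$$
\bar Y_A=(1-\Pi)y_{(A\cup I)^c},\qquad \tau_A=\bar Y_A/|\bar Y_A|,\qquad \tau=\tau_\emptyset .
$$
In the near zone with $a>0$, set
$$
U=\operatorname{ran}\Pi\oplus\mathbb R\tau,\qquad \phi=-\sqrt a\,\tau-\sqrt b\,\Pi w .
$$
In all other cases set $U=\operatorname{ran}\Pi$ and $\phi=-\sqrt b\,\Pi w$. In the near zone, the spectral measure of $\mathcal K$ at $\phi$ tends to a measure $\bar\nu$, which equals $b\nu$ plus an atom of mass $a$ at zero.

With $P_U$ the orthogonal projection onto $U$, put
$$
Z_A=\frac{P_Uy_A}{m\sqrt{2\ell}},\qquad G_A=\chi\phi+2\mathcal KZ_A .
$$

**Lemma 1.** *Fix $t_0\ge2$. In either zone, the following statements hold simultaneously for all sets of size at most $t_0m$.*

*(a) We have $|Z_A|\le t_A+o(1)$. For fixed $u\in[0,1]$, all but at most $e^{m\ell[t(1-u^2)+o(1)]}$ of the sets of size $tm$ satisfy $|Z_A|\le ut+o(1)$.*

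*(b) The energy and the fields satisfy*
$$
\frac{E(A)}{2mg}=\chi(t_A-\phi\cdot Z_A)-Z_A^\top\mathcal KZ_A+o(1),\tag{S3}
$$
$$
\frac1{mg}\sum_{j\in C}h_j(A)=\chi t_C-G_A\cdot Z_C+o(1).\tag{S4}
$$

*(c) Fix $u,\varepsilon>0$ with $u+\varepsilon\le1$. For every unit vector $p\in U$ there is a set $R_p$ of at least $me^{(1-u^2-o(1))\ell}$ neurons with the following property. If $C\subset R_p$ and $|Z_C|\le(u+\varepsilon)t_C+o(1)$, then $Z_C=ut_Cp+O(\sqrt\varepsilon)+o(1)$.*

*Proof.* **Step 1: typical sums.** Chebyshev's inequality gives $|Y|=(1+o(1))\sqrt{NP}$ and $w\cdot Y=o(N)$. By (T1) with $x=\sqrt P$, each of $\Pi Y$, $\kappa KY$ and $y_I$ has norm $o(\sqrt{NP})$. Therefore
$$
|\bar Y_\emptyset|=(1+o(1))\sqrt{NP},\qquad |X\Pi Y|+|DY-\bar Y_\emptyset|=o(N/\sqrt\ell).\tag{S5}
$$

**Step 2: all small sets.** Let $B_A$ be matrices that depend only on $(x_j)_{j\notin A}$. For $|A|=n$, apply (T1) conditionally, with $x=n\ln(eN/n)+2\ln N$. A union bound shows that, with probability at least $1-1/N$, all sets satisfy
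$$
|B_Ay_A|\le\sqrt n\,\|B_A\|_F+\omega_n\|B_A\|,\qquad \omega_n=\sqrt{2nx}.\tag{S6}
$$
Uniformly in $n=tm\le t_0m$, we have $\omega_n=m\sqrt{2\ell}\,(t+o(1))$.

We use (S6) for finitely many families $B_A$. Taking $B_A=\Pi$, $1$, $D$ and $|D|^{1/2}$ gives
$$
\begin{aligned}
|\Pi y_A|&=O(m\sqrt\ell),\qquad |y_A|^2=O(mP+m^2\ell),\\
|y_A|+|Dy_A|&=O(\sqrt{mP}+\kappa^{3/4}m\sqrt\ell)=o(Ng/\sqrt\ell),\\
|y_A^\top Dy_C|&=O(mP+\kappa^{3/4}m^2\ell)=o(Nmg).
\end{aligned}\tag{S7}
$$
For vectors $v_A$ that depend only on $(x_j)_{j\notin A}$, it gives
$$
|v_A\cdot y_A|=O(m\sqrt\ell)\,|v_A|.\tag{S8}
$$
For singletons and $B_A=|X|^{1/2}$, it gives $|\xi_i^\top X\xi_i|=O(P+\kappa\ln N)=o(N)$ for all $i$. We may thus use (S1) also on the diagonal, at a cost of $o(m)$ in (S2).

**Step 3: proof of (a).** If $U=\operatorname{ran}\Pi$, take $B_A=\Pi$. Otherwise take $B_A=\Pi+\tau_A\tau_A^\top$.

In the second case $m\ell=o(P)$, so (S7) shows that $|y_A|$ and $|\bar Y_A-\bar Y_\emptyset|\le|y_{A\setminus I}|$ are $O(\sqrt{mP})$. By (S5), $|\tau_A-\tau|=O(\sqrt\delta)$, and hence
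$$
(\tau_A-\tau)\cdot y_A=O(m\sqrt{P/N})=o(m).\tag{S9}
$$
In both cases $|P_Uy_A|=|B_Ay_A|+o(m)$, $\|B_A\|=1$ and $\|B_A\|_F^2\le r+1=o(m)$. The first claim now follows from (S6).

By (T1), the expected number of $n$-sets with $|B_Ay_A|>\sqrt{n(r+1)}+un\sqrt{2\ell}$ is at most $\binom Nne^{-u^2n\ell}$. Also $\ln\binom Nn\le m\ell(t+o(1))$. Markov's inequality, with a factor $N^2$ to cover all $n$, gives the second claim.

**Step 4: proof of (b).** Sum (S1) over $A\times C$. By (S8), $\sigma w\cdot y_A=O(m)$, so the first two terms contribute $O(m\delta)$ to $J(A,C)$. By (S7), the parts $D$ and $\Pi$ of $X$ contribute $o(mg)$. Since $2\ell\kappa m^2/N=mg$,
$$
J(A,C)=mg\left[Z_A^\top\mathcal KZ_C+o(1)\right].\tag{S10}
$$

Next sum (S1) over $i\in A$ and all $j$. This gives
$$
J(A,\mathrm{all})=|A|+\sigma w\cdot y_A+y_A^\top XY/N+o(m).
$$
We decompose
$$
XY=X\Pi Y+Dy_A+v_A+\bar Y_A,\qquad v_A=Dy_{A^c}-\bar Y_A .
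$$
The vector $v_A$ depends only on the neurons outside $A$, and
$$
|v_A|\le|DY-\bar Y_\emptyset|+|Dy_A|+|y_{A\setminus I}|=o(Ng/\sqrt\ell).
$$
The vector $X\Pi Y$ pairs only with $\Pi y_A$. By (S5), (S7) and (S8), the first three terms of the decomposition contribute $o(mg)$. Thus
$$
J(A,\mathrm{all})=|A|+\sigma w\cdot y_A+\bar Y_A\cdot y_A/N+o(mg).
$$

Note that $|\bar Y_A|\le2\sqrt{NP}+o(Ng/\sqrt\ell)$. In a far zone, (S8) then shows that all three terms are $o(mg)$.

In the near zone, (S8) applied to $(1-\Pi)w$ gives $\sigma w\cdot y_A=m[\sqrt b\,\Pi w\cdot Z_A+o(1)]$. If $a=0$, the last term is $o(m)$ by (S8). If $a>0$, it equals $m[\sqrt a\,\tau\cdot Z_A+o(1)]$ by (S5) and (S9).

In every case,
$$
J(A,\mathrm{all})=mg\left[\chi(t_A-\phi\cdot Z_A)+o(1)\right].
$$
Together with (S2) and (S10), this proves (b).

**Step 5: proof of (c).** Each coordinate of $\bar Y_\emptyset$ is sub-Gaussian with parameter at most $\sqrt N$. Hence $\|\tau\|_\infty=O(\sqrt{\ln P/P})$, and every unit vector of $U$ has sup norm at most $2\kappa^{-3/4}$.

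Condition on the neurons outside $I$, which fixes $U$. Choose an $\varepsilon$-net of its unit sphere with at most $(3/\varepsilon)^{r+1}$ points. For a net point $p'$, let
$$
R_{p'}=\{i\in I:\ x_i\cdot p'\ge u\sqrt{2\ell}\}.
$$
Its size is binomial. By (T2), the mean is at least $me^{(1-u^2-o(1))\ell}$, which is much larger than $r$. By Chernoff's bound and a union bound, all these sets have at least half their mean size.

For $C\subset R_{p'}$ we have $Z_C\cdot p'\ge ut_C$. The assumed bound on $|Z_C|$ then gives
$$
|Z_C-ut_Cp'|^2\le\left[(u+\varepsilon)^2-u^2\right]t_C^2+o(1).
$$
For general $p$, use the nearest net point. ∎

### C. The free energy

In this section we work in the near zone and write $Q(Z)=\phi\cdot Z+Z^\top\mathcal KZ$ for $Z\in U$. We will use the fact that
$$
\int(1-\rho\Lambda)^{-2}d\nu=\infty\qquad\text{for }\rho\ge1/\lambda.\tag{S11}
$$
Indeed, the smooth function $1-\rho\operatorname{sgn}(\gamma)\sin k/k$ then vanishes at a point where the density of $k$ is positive.

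**Lemma 2.** *Locally uniformly in $z$, we have $\max_{|Z|\le z}Q(Z)=V(z)+o(1)$, and the maximum is attained on $|Z|=z$. On $(0,\infty)$, the ratio $V'(z)/z$ is positive and nonincreasing, and $\inf V'=\sqrt{a+\Gamma_2b}$. For $0<\rho<1/\lambda$,*
$$
V(z)\le z^2/\rho+\tfrac14\rho\,[a+bF_1(\rho)].\tag{S12}
$$

*Proof.* Since $\mathcal K$ has a positive eigenvalue, $Q$ has no interior maximum. The maximum is a locally Lipschitz function of $z$, uniformly in $d$, so pointwise convergence suffices.

For $0<\rho<1/\lambda$, the function $Q(Z)-|Z|^2/\rho$ is strictly concave. It is maximized at
$$
Z_\rho=\tfrac12\rho(1-\rho\mathcal K)^{-1}\phi,
$$
with value $\tfrac14\rho\,\phi^\top(1-\rho\mathcal K)^{-1}\phi$. This value tends to $\tfrac14\rho[a+bF_1(\rho)]$, which gives (S12) once the limit is identified with $V$. It also follows that $Z_\rho$ maximizes $Q$ on the ball of radius $|Z_\rho|$.

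Let $b>0$ and put $\zeta=\rho/[2(1-\rho\Lambda)]$. Then
$$
|Z_\rho|^2\to z(\rho)^2:=\int\zeta^2d\bar\nu=\tfrac14\rho^2S(\rho)^2,\qquad Q(Z_\rho)\to\int(\zeta+\Lambda\zeta^2)\,d\bar\nu .
$$
Since $\partial_\rho\zeta>0$, (S11) shows that $z(\rho)$ increases from $0$ to $\infty$. Since $1+2\Lambda\zeta=2\zeta/\rho$, the derivative of the last integral with respect to $z$ is $2z/\rho=S(\rho)$. This is Eq. (4), and it gives $V'(z)/z=2/\rho$.

If $b=0$, then $\phi\in\ker\mathcal K$. The limit is $\max_{0\le x\le z}[\sqrt a\,x+\lambda(z^2-x^2)]$, whose derivative is $\max(\sqrt a,2\lambda z)$. ∎

*Proof of Theorem 1.* Fix a small $\varepsilon$ with $1/\varepsilon$ an integer, and put $u_k=k\varepsilon$. For $t<\varepsilon$, both sides of (5) are $O(\varepsilon)+o(1)$. We may therefore assume $t\ge\varepsilon$.

For the lower bound, assign each $n$-set to the smallest $k\ge1$ for which $|Z_A|\le u_kt+o(1)$, with the error term of Lemma 1(a). Class $k$ has at most $e^{m\ell[t(1-u_{k-1}^2)+o(1)]}$ members. By (S3) and Lemma 2, their energies are at least $2m[t-V(u_kt)-o(1)]$. Since $T\ell/2\to\theta$, we obtain
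$$
\mathcal F(n)/2m\ge f(t)-O(\varepsilon)-o(1).
$$

For the upper bound, let $u=u_k\in(0,1)$. Choose a unit vector $p$ such that $utp$ maximizes $Q$ on the ball of radius $ut$. The set $R_p$ has at least
$$
(|R_p|/n)^n\ge e^{m\ell[t(1-u^2)-o(1)]}
$$
subsets of size $n$. By Lemma 1(a) with $u+\varepsilon$ in place of $u$, at least half of them satisfy the hypothesis of Lemma 1(c). Their energies are $2m[t-V(ut)+O(\sqrt\varepsilon)+o(1)]$. Optimizing over $k$ and letting $\varepsilon\to0$ proves (5).

To prove (6), write
$$
f(t)=\min_{0\le z\le t}[\Phi(t,z)-V(z)],\qquad \Phi(t,z)=(1-\theta)t+\theta z^2/t .
$$
The function $\Phi$ is convex and homogeneous of degree one, hence subadditive. Its minimum over $t\ge z$ is $c_\theta z$, attained at $t=k_\theta z$ with $k_\theta=\max(1,\sqrt{\theta/(1-\theta)})$.

Suppose that $\inf V'\ge c_\theta$, and let $z$ be optimal at $t$. For every $\eta>0$,
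$$
f(t+k_\theta\eta)\le\Phi(t,z)+c_\theta\eta-V(z+\eta)\le f(t).
$$
So there is no barrier.

Conversely, choose $z>0$ with $V'(z)<c_\theta$, and put $t=z\max(1,2\theta/V'(z))$. The derivative of $x\mapsto\Phi(t,x)-V(x)$ is $x[2\theta/t-V'(x)/x]$. The bracket is nondecreasing. Either it vanishes at $x=z$, or it is negative there and $z=t$. In both cases $z$ is optimal at $t$.

It follows that $f(\eta t)\le\eta\Phi(t,z)-V(\eta z)$, with equality at $\eta=1$. At that point the derivative of the right side is at least $z[c_\theta-V'(z)]>0$. Thus $f(\eta t)<f(t)$ for $\eta$ slightly below one. ∎

### D. Zero temperature

**Lemma 3.** *Fix $\eta>0$. In either zone, for every $A$ with $t_A\le t_0$ and $|G_A|\ge\chi+\eta$, there is $j\notin A$ with $h_j(A)<0$.*

*Proof.* Apply Lemma 1(c) with $p=G_A/|G_A|$ and $u=1-\varepsilon$. Its hypothesis then holds for every $C$, by part (a). Since $|R_p|/m\to\infty$, we can choose $C\subset R_p\setminus A$ of size $\lfloor m\rfloor$. The right side of (S4) equals $\chi-|G_A|+O(\sqrt\varepsilon)+o(1)$, which is negative for small $\varepsilon$. ∎

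*Proof of Theorem 2.* **Existence.** Take $t_1<t_2$ with $f(t_1)<f(t_2)$, and minimize $E$ over $|A|\le\lfloor t_2m_*\rfloor$. By Theorem 1 the minimizer is not on the boundary of this ball. It is therefore a fixed point.

**Absence of fixed points.** From now on assume $S_*:=\sqrt{a+\Gamma_2b}>1$. Suppose that $A$ is a fixed point in the near zone, with $t=t_A\le t_0$.

Lemma 3 gives $|G_A|\le1+o(1)$. The fields on $A$ are nonpositive, so (S4) with $C=A$ gives $G_A\cdot Z_A\ge t-o(1)$. Together with $|Z_A|\le t+o(1)$, these bounds give $|Z_A-tG_A|=o(1)$. Therefore
$$
\phi=(1-2t\mathcal K)G_A+o(1).
$$
For each fixed $\varepsilon>0$, it follows that
$$
\phi^\top\left[(1-2t\mathcal K)^2+\varepsilon\right]^{-1}\phi\le1+o(1).
$$
The left side converges, uniformly in $t\le t_0$, to $\int[(1-2t\Lambda)^2+\varepsilon]^{-1}d\bar\nu$. As $\varepsilon\downarrow0$, these continuous functions of $t$ increase to a limit that is at least $S_*^2$, by (3) and (S11). By compactness, one of them has minimum greater than one on $[0,t_0]$. This is a contradiction.

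**Monotonicity.** Let $A$ minimize $E$ among the sets of size $n=tm$. By Lemma 3, $\mathcal F(n+1)<\mathcal F(n)$ follows if $|G_A|$ exceeds $\chi$ by a fixed amount.

In the near zone, fix $0<\eta<(S_*-1)/3$. If $t\le\eta$, then
$$
|G_A|\ge|\phi|-2\eta-o(1)\ge S_*-2\eta-o(1).
$$
If $\eta<t\le t_0$, then $Q(Z_A)=V(t)+o(1)$ by Theorem 1. Since $G_A=\nabla Q(Z_A)$,
$$
V(t-\eta)+o(1)\ge Q\big((1-\eta/t)Z_A\big)\ge V(t)-\eta|G_A|-\eta^2-o(1).
$$
As $V'\ge S_*$, this gives $|G_A|\ge S_*-\eta-o(1)$.

In a far zone, let $1\le t\le2$. Apply Lemma 1(c) to a top eigenvector of $\mathcal K$, with $u=1-\varepsilon$ close to one. It provides an $n$-set with $Z^\top\mathcal KZ\ge\lambda t^2/2$. By (S3), the minimizer $A$ satisfies the same bound up to $o(1)$. Hence $|G_A|=2|\mathcal KZ_A|\ge\lambda-o(1)$.

It remains to find $\delta_0$. Suppose that none exists. Then there are $d_k\to\infty$ for which the probability of monotonicity on $[0,N/k]$ does not tend to one. For fixed $d_k$, this range is covered by $[0,m_*]$ and finitely many blocks $[2^jm_*,2^{j+1}m_*]$ with $2^jm_*\le N/k$. The failure must occur on one of them. Along a subsequence, these blocks either stay within a fixed multiple of $m_*$ or define a far zone. Both cases have been excluded. ∎

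### E. Dynamics

*Proof of Theorem 3.* **Part 1.** Choose $\rho\in(0,1/\lambda)$ with $a+bF_1(\rho)<1$, and put $t=\rho/2$. By (S12), $V(t)<t$. By Theorem 1 at $T=0$, every state at distance $\lfloor tm_*\rfloor$ has $E>0$. Sequential dynamics cannot reach such a state.

**Part 2.** Fix $\eta>0$ with $\sqrt{a+b}+2\eta<1$, and let $n=\lfloor\eta m_*\rfloor$. If $|A|\le n$ and $|C|=n$, the right side of (S4) is at least
$$
\eta\,(1-\sqrt{a+b}-2\eta)-o(1)>0 .
$$
So fewer than $n$ neurons have $h_j(A)\le0$. The ball $|A|\le n$ is therefore invariant.

**Part 3: the first step.** Fix $d$ and write $h_i=h_i(\emptyset)$. For $i=1,2$, (S1) gives
$$
h_i=1+\sigma w\cdot x_i+x_i\cdot v,\qquad v=X(Y-x_1-x_2)/N,
$$
up to terms that vanish in probability as $N\to\infty$. The vector $v$ is independent of $x_1$ and $x_2$. Its coordinates are sub-Gaussian with a finite range of dependence, so $|v|^2\to\alpha(1+\sigma^2)$ and $\|v\|_\infty\to0$.

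By the central limit theorem, the pairs $\big(h_i,(x_i^\mu)_{|\mu|\le2d}\big)$, $i=1,2$, converge to independent copies of $\big(1+\eta_1+\eta_2,(x^\mu)\big)$. Here $\eta_1=\sigma w\cdot x$, and $\eta_2$ is an independent centred Gaussian variable of variance $\alpha(1+\sigma^2)>0$. The limiting field has no atoms.

Let $A$ be the error set after one step. Exchangeability and Chebyshev's inequality now give
$$
\frac{|A|}N\to\pi_1:=\Pr(1+\eta_1+\eta_2<0),\qquad 
\frac{\gamma y_A^\mu}N\to\begin{cases}-\Omega/2d,&1\le|\mu|\le d,\\0,&d<|\mu|\le2d.\end{cases}
$$
By the symmetry of $\eta_1$,
$$
\Omega:=-\mathbb E[\eta_1;\,1+\eta_1+\eta_2<0]=\mathbb E[\eta_1;\,\eta_1>|1+\eta_2|]\le\sigma .
$$

The sub-Gaussian tail bound gives $\pi_1\le\kappa^{-1/(a+b)+o(1)}$. To bound $\Omega$ from below, put $u=b/(a+b)+\varepsilon$ and restrict to the event $\eta_1>u\ge|1+\eta_2|$. By (T2) and the Gaussian tail, this event has probability at least
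$$
\kappa^{-u^2/b-a/(a+b)^2-o(1)} .
$$
This includes the case $a=0$, where the condition on $\eta_2$ has probability tending to one. Letting $\varepsilon\to0$ gives $\Omega\ge\kappa^{-1/(a+b)-o(1)}$. Since $a+b>1$, $\sqrt{2d}\ge\kappa$ and $|\gamma|\le1/\kappa$, we conclude that
$$
\Omega\sqrt d\to\infty,\qquad |\gamma|\pi_1=o(\Omega).\tag{S13}
$$

**Part 3: the second step.** For any set $C$ and $j\notin C$, (S1) gives
$$
h_j(C)=h_j-2c_C-2x_j\cdot q_C,\qquad c_C=\frac{|C|+\sigma w\cdot y_C}N,\qquad q_C=\frac{|C|\sigma w+Xy_C}N .
$$
For $C=A$ we have $c_A=o(1)$. For $1\le\mu\le d$,
$$
q_A^\mu\to\gamma\pi_1-\frac{\Omega}{2d\gamma}-\Omega\,\frac{2d-1-\mu}{2d}.
$$
By (S13), these $d$ entries have modulus at least $\Omega/3$. Let $x$ be an independent copy of $x_1$. By (T3), (S13) and symmetry, each of the events $x\cdot q_A>2$ and $x\cdot q_A<-2$ has probability $\tfrac12-o(1)$.

For a deterministic $C$, the vectors $(x_j)_{j\notin C}$ are independent of $q_C$. There are only $e^{o(N)}$ sets with $|C|\le2\pi_1N$. By Hoeffding's inequality and a union bound, for all these sets the frequencies of $x_j\cdot q_C>2$ and $x_j\cdot q_C<-2$ differ from their conditional probabilities by $o(1)$. In particular, this holds for $C=A$.

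Finally, the first step shows that all but $o(N)$ neurons have $|h_j|\le2$. Hence a fraction $\tfrac12+o(1)$ of the fields $h_j(A)$ has each sign, and the overlap after the second step is $o(1)$. ∎

### F. The example $d=3$

Put $c=1/\gamma\in(16/3,6)$ and fix $\xi^0=1$. At the first step, the field is negative exactly when all six neighbouring entries equal $-1$. This gives $M^0=31/32$, $M^\mu=1/32$ for $1\le|\mu|\le3$, and $M^\mu=0$ otherwise.

At distances $0,1,\dots,6$, the entries of $32XM/\gamma$ are
$$
31c+6,\quad c+35,\quad c+34,\quad c+33,\quad 3,\quad 2,\quad 1,
$$
and all other entries vanish. If all six neighbours equal $-1$, the rescaled field is at most $25c-186<0$. Otherwise it is at least $27c-144>0$. No sign changes, so $M$ is a fixed point.

---

## References

1. Y. Miyashita, Nature **335**, 817 (1988).
2. J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
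3. M. Griniasty, M. V. Tsodyks, and D. J. Amit, Neural Comput. **5**, 1 (1993).
4. L. F. Cugliandolo and M. V. Tsodyks, J. Phys. A **27**, 741 (1994).
5. T. Haga and T. Fukai, Phys. Rev. Lett. **123**, 078101 (2019); arXiv:1809.05254.
6. Z. Jiang, J. Zhou, T. Hou, K. Y. M. Wong, and H. Huang, *Associative memory model with arbitrary Hebbian length*, arXiv:2103.14317.
7. J. Zhou, Z. Jiang, T. Hou, Z. Chen, K. Y. M. Wong, and H. Huang, *Eigenvalue spectrum of neural networks with arbitrary Hebbian length*, arXiv:2103.14324.
8. D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. Lett. **55**, 1530 (1985).
9. C. M. Newman, Neural Networks **1**, 223 (1988).
10. J. Komlós and R. Paturi, Neural Networks **1**, 239 (1988).
11. D. Loukianova, Probab. Theory Relat. Fields **107**, 161 (1997).
12. M. Stojnic, *Capacity of the Hopfield-Hebbian dynamics with correlated patterns*, arXiv:2610.38437, and references therein.
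13. J. J. Moré and D. C. Sorensen, SIAM J. Sci. Stat. Comput. **4**, 553 (1983).
14. B. Derrida, Phys. Rev. B **24**, 2613 (1981).
15. D. Hsu, S. M. Kakade, and T. Zhang, Electron. Commun. Probab. **17**, no. 52 (2012); arXiv:1110.2842.
16. M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, Berlin, 1991).
17. P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).
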